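# Uniform Substitution in Context: Relative Completeness for the Proof Rules of Differential Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article extends the relative completeness of Platzer's uniform substitution calculus for *differential dynamic logic* (dL) from formulas to proof rules, and weakens the assumption on its oracle. One rule is added, which applies a uniform substitution inside a context. Call a formula *finitary* if it has no program constants or quantifier symbols. From any oracle that makes the valid finitary formulas provable, the extended calculus derives every locally sound inference with finitely many premises in the entire language of dL. The new rule is unnecessary for inferences without function and predicate symbols. In general it cannot be omitted: the original calculus misses a valid formula with one program constant, even when all valid finitary formulas are axioms. If the cardinality of the continuum is regular, for example under the continuum hypothesis, no finite set of valid axioms and locally sound axiomatic rules closes this gap.

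## 1 Introduction

*Differential dynamic logic* (dL) [2, 3] is a modal logic of hybrid systems. In its uniform substitution calculus [1], axioms are individual formulas and axiomatic rules are tuples of formulas, such as

$$[a;b]P\leftrightarrow[a][b]P\qquad\text{and}\qquad\frac{P\leftrightarrow Q}{C(P)\leftrightarrow C(Q)}.$$

The program constants $a,b$ and quantifier symbols $P,Q,C$ are *abstract symbols*, which stand for arbitrary programs, formulas and contexts. They allow a new axiom or rule to be derived once and then instantiated by substitution. This raises the question whether *every* correct axiom and rule can be derived.

The main theorem of [1] says that valid formulas are provable from the tautologies of any differentially expressive logic $L$. It does not cover rules. It also requires each formula to have an equivalent in $L$, and no formula without $a$ is equivalent to $\langle a\rangle\mathit{true}$. An oracle without abstract symbols therefore meets the hypothesis only for the *finitary* fragment, in which these symbols do not occur. The completeness theorems for games [4, 5] have the same hypothesis, and [5] explicitly excludes game symbols.

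This article answers the question. Let the oracle be any set of valid formulas from which the valid finitary formulas are provable.

1. With one additional rule, USC, every locally sound inference with finitely many premises is derivable. Without function and predicate symbols, USC is not needed (Theorem 6).
2. Without USC, some valid formula is unprovable from every finitary oracle. If $2^{\aleph_0}$ is regular, this remains so after adding finitely many valid axioms and locally sound axiomatic rules (Theorem 9).

The difficulty is that a program constant may read and overwrite all of the infinitely many variables. No variable can record a state across its execution, so its runs cannot be encoded in the usual way. Moreover, different successor states may hold witnesses for incompatible second-order properties of the same predicate symbol. Rule USC makes it possible to compare these witnesses.

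Other completeness results for dL concern differential equation invariants [7], fixpoint characterizations of differential equations [8], and robust reachability [9]. Heterogeneous dynamic logic [10] transfers relative completeness to combinations of program logics whose programs have finitely many free variables, a condition that program constants violate. Closest in method are the transfer theorems for fusions of propositional modal logics [11, 12], which have no shared first-order symbols. The completeness proof below adapts the filtration arguments of Fischer and Ladner [13] and Kozen and Parikh [14], and uses the Leibniz congruence of algebraic logic [15]. The incompleteness proof uses the failure of interpolation caused by truth predicates [16], and follows Monk's strategy [17] of building models whose defect no small axiom can detect.

Section 2 recalls dL, Section 3 introduces USC, and Section 4 fixes the calculi. Sections 5 and 6 establish the two results. Proofs of the lemmas are in Appendix A.

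## 2 Differential-Form Differential Dynamic Logic

The logic is that of [1]. This section collects the notation and the facts needed later.

### 2.1 Syntax

The infinite set $\mathcal V$ of variables contains a differential symbol $x'$ for each $x\in\mathcal V$. Terms, formulas and hybrid programs are

$$\begin{aligned}
\theta,\eta&::=x\mid f(\bar\theta)\mid\theta+\eta\mid\theta\cdot\eta\mid(\theta)'\\
\phi,\psi&::=\theta\ge\eta\mid p(\bar\theta)\mid P\mid C(\phi)\mid\neg\phi\mid\phi\wedge\psi\mid\forall x\,\phi\mid\exists x\,\phi\mid[\alpha]\phi\mid\langle\alpha\rangle\phi\\
\alpha,\beta&::=a\mid x:=\theta\mid{?\psi}\mid x'=\theta\,\&\,\psi\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^*.
\end{aligned}$$

Differential equations may be systems. Rational literals are terms with a fixed meaning and do not count as function symbols. Quantifier symbols $P$ of arity 0 are called *predicationals*.

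**Definition 1 (Fragments).** Function and predicate symbols are *rigid*. Program constants and quantifier symbols are *abstract*. An expression is *finitary* if it has no abstract symbols, and *flat* if all its abstract symbols are predicationals.

### 2.2 Dynamic Semantics

The set of states is $\mathcal S=\mathbb R^{\mathcal V}$. An interpretation $I$ assigns a smooth real function to $f$ and a relation on the reals to $p$. It assigns a subset of $\mathcal S$ to $P$, an arbitrary map on subsets of $\mathcal S$ to $C$, and an arbitrary binary relation on $\mathcal S$ to $a$. Formulas then denote sets $I[\![\phi]\!]\subseteq\mathcal S$ and programs denote relations $I[\![\alpha]\!]$ as in [1, §2.2]. Write $I\models\phi$ if $I[\![\phi]\!]=\mathcal S$. A formula is *valid* if this holds for all $I$.

An *inference* $\Gamma/\psi$ has a finite set $\Gamma$ of premises and a conclusion $\psi$. It is *locally sound* if $I\models\psi$ whenever $I\models\phi$ for all $\phi\in\Gamma$.

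### 2.3 Static Semantics

Throughout, FV and BV are the syntactically computed free and bound variables of [1, §2.4]. All variables are free in $P$, $C(\phi)$ and $a$, and all are bound by $a$. An expression is *closed* if it has no free variables. The first two facts below are proved in [1], and the third is immediate from the recursive definitions there.

- **(S1)** The value of a term or formula depends only on its free variables and on the interpretation of its symbols.
- **(S2)** A run of $\alpha$ changes only variables in $\mathrm{BV}(\alpha)$.
- **(S3)** If a program constant occurs in $\alpha$ outside tests and evolution domains, then $\mathrm{BV}(\alpha)=\mathcal V$. Otherwise $\mathrm{BV}(\alpha)$ is finite. A formula with an abstract symbol has cofinitely many free variables, so closed formulas are finitary.

A list $\bar x$ of distinct variables *covers* an expression if it includes the free variables of all its terms and the variables bound by its quantifiers, assignments and differential equations. Every expression has a finite cover.

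## 3 Uniform Substitutions

A uniform substitution $\sigma$ replaces $f(\cdot)$, $p(\cdot)$, $P$, $C(\_)$ and $a$ by expressions of the same kind. The placeholders $\cdot$ (one for each argument) and $\_$ mark the argument positions. Call a rigid symbol *open* for $\sigma$ if its replacement is not closed.

Each binding operator has a *binding set*:

- $\{x\}$ for $\forall x$ and $\exists x$;
- $\{x,x'\}$ for a differential equation in $x$;
- $\mathcal V$ for a differential or a unary quantifier symbol;
- $\mathrm{BV}(\sigma(\alpha))$ for the postcondition of $\alpha$, for $\beta$ in $\alpha;\beta$, and for the body of $\alpha^*$.

The substitution *clashes* if the replacement of a rigid symbol in one of these scopes has a free variable in the binding set. The same check applies when arguments are inserted for placeholders. The notation $\sigma(\phi)$ presupposes that there is no clash.

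Substitutions that replace only predicationals and program constants never clash. In particular, any formula $\phi$ can be inserted into a *context* $K$, which is a formula that may contain $\_$. The result is written $K(\phi)$.

The *adjoint* interpretation $\sigma^*_\nu I$ gives each symbol the meaning of its replacement in $I$, where replacements of rigid symbols are evaluated at the state $\nu$.

**Lemma 1 (Uniform substitution [1, §3.1]).** $\nu\in I[\![\sigma(\phi)]\!]$ iff $\nu\in\sigma^*_\nu I[\![\phi]\!]$.

Rule US concludes $\sigma(\phi)$ from a proved formula $\phi$. Rule USR applies a substitution without open symbols to an entire inference. US preserves validity and USR preserves local soundness [1, §3.2]. The new rule is *uniform substitution in context*:

$$\text{USC}\quad\frac{\phi\to\psi}{\phi\to\big(C(\sigma(\psi))\leftrightarrow C(\mathit{true})\big)}\qquad(\psi\text{ closed, }\sigma\text{ replaces no symbol of }\phi).$$

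Like US, it applies only to proved formulas. Choosing $C$ fresh and then using US gives the same rule with any context $K$ in place of $C$.

**Example 1 (Substitution behind a program constant).** For the context $[a]\_$, the conclusion amounts to $\phi\to[a]\sigma(\psi)$. The calculus of [1] obtains $\phi\to[a]\psi$ from the premise, but US then clashes if $\psi$ contains an open symbol. The symbols replaced by $\sigma$ are implicitly universally quantified, and USC moves these quantifiers through $[a]$. It is thus a second-order form of the Barcan principle.

**Theorem 2 (Soundness of USC).** *If the premise of USC is valid, so is its conclusion.*

*Proof.* Let $\nu\in I[\![\phi]\!]$ and let $\omega$ be any state. The adjoint $\sigma^*_\omega I$ agrees with $I$ on the symbols of $\phi$. It therefore makes $\phi$ true at $\nu$, and also $\psi$ by the premise. Since $\psi$ is closed, it makes $\psi$ true at $\omega$ as well. Lemma 1 gives $\omega\in I[\![\sigma(\psi)]\!]$. Hence $\sigma(\psi)$ and $\mathit{true}$ denote the same set in $I$, and so do $C(\sigma(\psi))$ and $C(\mathit{true})$. ∎

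## 4 Axioms and Oracles

The *basic calculus* consists of the axioms and axiomatic rules of [1] together with US, USR and uniform renaming of variables. As in the completeness proof of [1], the notation $p(\bar x)$ in its axioms is read as a predicational. Figure 1 shows the part that matters here. All remaining axioms, including those for differential equations, are valid flat formulas. The remaining axiomatic rules are $\forall$-generalization and the congruence rule CQ for equal terms.

$$\begin{array}{ll@{\qquad}ll}
\langle\cdot\rangle&\langle a\rangle P\leftrightarrow\neg[a]\neg P&\mathrm K&[a](P\to Q)\to([a]P\to[a]Q)\\
{[\cup]}&[a\cup b]P\leftrightarrow[a]P\wedge[b]P&\mathrm I&[a^*](P\to[a]P)\to(P\to[a^*]P)\\
{[;]}&[a;b]P\leftrightarrow[a][b]P&\mathrm V&p\to[a]p\\
{[^*]}&[a^*]P\leftrightarrow P\wedge[a][a^*]P&\mathrm{St}&[x:=x]P\leftrightarrow P
\end{array}$$

$$\mathrm{MP}\ \frac{P\to Q\quad P}{Q}\qquad\mathrm G\ \frac{P}{[a]P}\qquad\mathrm{CE}\ \frac{P\leftrightarrow Q}{C(P)\leftrightarrow C(Q)}$$

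*Figure 1: Axioms and rules used below.*

The stuttering axiom St, in which $x$ may also be a differential symbol, is an instance of the assignment axiom when $p(\bar x)$ is read as a predicate of all variables. For predicationals it is listed explicitly, as in the formalization [6]. The *extended calculus* is the basic calculus with USC.

An *oracle* is a set of valid formulas that are admitted as further axioms. An inference $\Gamma/\psi$ is *derivable* if $\psi$ can be obtained from $\Gamma$ and from provable formulas by USR instances of the axiomatic rules. Thus US and USC are never applied to unproved premises. By the soundness theorem of [1] and Theorem 2, derivable inferences are locally sound in both calculi.

**Definition 2 (Adequacy).** An oracle is *adequate* for a calculus if that calculus proves every valid finitary formula from it.

Adequacy is necessary for completeness. The set of all valid finitary formulas is trivially adequate, and the theorem of [1, §5.5], applied to the finitary fragment, supplies smaller examples. It shows that the valid formulas of a logic $L$ are adequate under three conditions:

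- $L$ is closed under first-order connectives;
- every finitary $\phi$ has an equivalent $\phi^\flat$ in $L$;
- the equivalences $\langle x'=\theta\rangle G\leftrightarrow(\langle x'=\theta\rangle G)^\flat$ are provable for $G$ in $L$.

The first-order logic of differential equations is an example, with evolution domains treated as abbreviations as in [1]. The proofs below use nothing about the oracle beyond Definition 2.

## 5 Completeness

The proof constructs a countermodel for each underivable inference. The oracle supplies pieces in which only finitely many variables vary, and the abstract symbols are interpreted so as to connect these pieces.

### 5.1 Model Lemmas

A *basic theorem* is a formula that the basic calculus proves from the valid finitary formulas. Every adequate oracle makes all basic theorems provable. They include all instances of propositional tautologies.

Below, $\pi$ always denotes a substitution of formulas for predicationals. Let $\bar x=x_1,\dots,x_n$ cover a flat formula $\Theta$. Replace each predicational $P$ by $q_P(\bar x)$, with a fresh predicate symbol $q_P$, to obtain a finitary formula $\Theta^q$. Define

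$$\lambda^q_\pi=\{\,q_P(\cdot_1,\dots,\cdot_n)\mapsto[x_1:=\cdot_1]\cdots[x_n:=\cdot_n]\,\pi P\,\}.$$

**Lemma 3 (Flat formulas).** *The formula $\lambda^q_\pi(\Theta^q)$ is defined, and $\lambda^q_\pi(\Theta^q)\leftrightarrow\pi\Theta$ is a basic theorem. If $\Theta$ is valid, then $\pi\Theta$ is a basic theorem.*

All pieces of a model have to interpret the rigid symbols in the same way. The next definition isolates this requirement.

**Definition 3 (Coherent theories).** A *theory* is a set $T$ of formulas that contains the basic theorems, is closed under the instances of MP and CE, and does not contain $\mathit{false}$. A formula $\phi$ is *$T$-consistent* if $\neg\phi\notin T$.

A theory is *$k$-coherent over* a set $\Sigma$ of rigid symbols if the following holds for all $\pi$ and all flat $\Theta_1,\dots,\Theta_k$ whose rigid symbols lie in $\Sigma$. If each $\pi\Theta_i$ is $T$-consistent, then there are interpretations $I_1,\dots,I_k$ that agree on $\Sigma$ and satisfy $I_i[\![\Theta_i]\!]\ne\emptyset$. When $\Sigma$ is not mentioned, it is the set of all rigid symbols.

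**Lemma 4 (Model existence).** *For every finite set $\Phi$ of formulas there is a number $k(\Phi)$ with the following property. If a theory $T$ is $k(\Phi)$-coherent over the rigid symbols of $\Phi$, then there is an interpretation $I$ such that*

$$I\models\phi\quad\text{iff}\quad\phi\in T\qquad\text{for all }\phi\in\Phi.$$

The bound $k(\Phi)$ does not depend on $T$, which will matter in Section 6. Rule USC is used only in the next lemma.

**Lemma 5 (Coherent extension).** *If $\Gamma/\psi$ is not derivable in the extended calculus from an adequate oracle, then some theory contains $\Gamma$, omits $\psi$, and is $k$-coherent for every $k$.*

### 5.2 Completeness for Inferences

**Theorem 6 (Relative completeness for inferences).** *Let $\Gamma/\psi$ be an inference of dL with finitely many premises, possibly containing program constants and quantifier symbols.*

1. *From any oracle adequate for it, the extended calculus derives $\Gamma/\psi$ iff $\Gamma/\psi$ is locally sound. In particular, it proves every valid dL formula.*
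2. *If $\Gamma/\psi$ contains no function or predicate symbols, the same equivalence holds for the basic calculus and any oracle adequate for it.*

*Proof.* Derivable inferences are locally sound by Section 4. Conversely, suppose $\Gamma/\psi$ is not derivable, and let $\Phi=\Gamma\cup\{\psi\}$.

For part 1, take the theory $T$ of Lemma 5. For part 2, let $T$ consist of the formulas derivable from $\Gamma$. This is a theory that contains $\Gamma$ and omits $\psi$. If $\pi\Theta$ is $T$-consistent for a flat $\Theta$, then $\neg\Theta$ is not valid by Lemma 3, so $\Theta$ is satisfiable. Hence $T$ is $k$-coherent over $\emptyset$ for every $k$.

In both cases, Lemma 4 gives an interpretation in which all of $\Gamma$ is valid and $\psi$ is not. ∎

Theorem 6 also strengthens the conclusion of [1] in its original setting. If the basic calculus proves all valid formulas from some oracle, then USC is redundant by Theorem 2. The basic calculus then derives all locally sound inferences from that oracle.

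## 6 The Significance of Substitution in Context

Axiom V carries closed formulas from a state to its successors. It cannot carry the assertion that *some* predicate $q$ satisfies a formula. This section exploits that limitation with $k+1$ such assertions that are contradictory, although any $k$ of them are compatible in a strong sense.

A *base structure* is an expansion of $(\mathbb R,+,\cdot,<,\mathbb N)$ by a binary relation $\prec$ and one further relation $X$. Let $q$ be an additional unary predicate symbol.

**Definition 4 (Obstruction).** A *$k$-obstruction* consists of first-order sentences $A_0,\dots,A_k$ in the base language with $q$, base structures $\mathfrak A^0,\dots,\mathfrak A^k$, and an expansion $\mathfrak A^j_i$ of $\mathfrak A^j$ by $q$ for each $i\ne j$, such that:

- **(O1)** No base structure has, for every $i$, an expansion that satisfies $A_i$.
- **(O2)** The $\mathfrak A^j$ are elementarily equivalent and are well-ordered by $\prec$.
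- **(O3)** $\mathfrak A^j_i$ satisfies $A_i$, and its first-order theory does not depend on $j$.

**Lemma 7 (Obstructions).** *There is a $1$-obstruction. If $2^{\aleph_0}$ is regular, there is a $k$-obstruction for every $k\ge2$.*

An obstruction gives a nonstandard semantics with a root and $k+1$ leaves, where leaf $i$ holds a witness for $A_i$. The witnesses need not be definable at the root, as in the expanding-domain countermodels to the Barcan formula. The main work is to show that US remains sound for this semantics.

**Lemma 8 (Separating theories).** *For each $k$-obstruction there are a valid formula $\Omega$, whose only symbols are $\prec$, $X$ and one program constant, and a family $\mathcal T$ of $k$-coherent theories such that:*

1. *Some $T\in\mathcal T$ omits $\Omega$.*
2. *If a valid formula belongs to all $T\in\mathcal T$, so do its US instances and renamings.*
3. *All $T\in\mathcal T$ are closed under the axiomatic rules of the basic calculus. If they are all closed under an inference, they are also closed under its USR instances and renamings.*

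**Theorem 9 (Incompleteness without USC).** *Let the oracle consist of all valid finitary formulas.*

1. *Some valid formula, whose only symbols are two predicate symbols and one program constant, is not provable in the basic calculus.*
2. *If $2^{\aleph_0}$ is regular, the same holds for every extension of the basic calculus by finitely many valid axioms and locally sound axiomatic rules.*

*Proof.* For part 1, apply Lemma 8 to a $1$-obstruction. Every theory contains all basic theorems, and some theory omits $\Omega$.

For part 2, let $\Phi$ consist of the added axioms and the premises and conclusions of the added rules. Apply Lemma 8 to a $k$-obstruction with $k\ge\max(2,k(\Phi))$. By Lemma 4, membership in each $T\in\mathcal T$ agrees on $\Phi$ with validity in some interpretation. So each $T$ contains the added axioms and is closed under the added rules. By Lemma 8(2), Lemma 8(3) and induction on proofs, every provable formula is valid and belongs to all $T\in\mathcal T$. Hence $\Omega$ is not provable. ∎

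The continuum hypothesis implies that $2^{\aleph_0}$ is regular. Thus ZFC, if consistent, cannot prove that any such finite extension is complete.

## 7 Conclusions

With uniform substitution in context, completeness for finitary formulas implies completeness for all locally sound inferences of dL. The oracle needs no knowledge of program constants or quantifier symbols. The new rule uses the existing substitution algorithm and two syntactic checks.

The original calculus falls short only when abstract and rigid symbols occur together. If the continuum is regular, finitely many axioms and axiomatic rules cannot repair this. Whether the regularity assumption can be removed from Theorem 9(2) is left open. Theorems 6 and 9(1) do not use it.

## A Proofs

The proofs use three classical facts.

**(F1) Modal reasoning [18].** Every theory $T$ is closed under G and $\forall$-generalization, by CE applied to $\phi\leftrightarrow\mathit{true}$. The usual derivations from Figure 1 are therefore available in $T$. Diamonds are monotone, distribute over finite disjunctions, and satisfy the duals of $[\cup]$, $[;]$ and $[^*]$. If $\langle\alpha\rangle\phi\to\phi$ is in $T$, so is $\langle\alpha^*\rangle\phi\to\phi$.

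**(F2) Closure [13].** Every finite set of formulas lies in a finite set that is closed under subformulas, including tests and evolution domains, and under

$$\langle\alpha\cup\beta\rangle\xi\Rightarrow\langle\alpha\rangle\xi,\ \langle\beta\rangle\xi\qquad\langle\alpha;\beta\rangle\xi\Rightarrow\langle\alpha\rangle\langle\beta\rangle\xi\qquad\langle\alpha^*\rangle\xi\Rightarrow\langle\alpha\rangle\langle\alpha^*\rangle\xi.$$

**(F3) Coding (cf. [2]).** In $(\mathbb R,+,\cdot,<,\mathbb N)$, countable sequences of reals are definably coded by reals. So are continuous functions, through their values at the rationals. In any expansion, therefore, the reflexive transitive closure of a definable relation is definable, as is the transition relation of a polynomial differential equation with a definable domain.

Consequently a flat formula translates into a first-order formula once its function symbols are given as polynomials, and its predicate symbols and predicationals by first-order definitions in finitely many variables. The translation is uniform in the coefficients and does not depend on the expansion.

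### Proof of Lemma 3

The replacements in $\lambda^q_\pi$ have no free variable in $\bar x$, because they first assign all of $\bar x$. All binding sets around predicate symbols in $\Theta^q$ lie within $\bar x$. Inserting $\bar x$ for the placeholders does not clash either, since $\cdot_i$ lies only behind assignments to $x_1,\dots,x_{i-1}$.

So $\lambda^q_\pi(\Theta^q)$ is defined, and is $\Theta$ with $[x_1:=x_1]\cdots[x_n:=x_n]\pi P$ in place of each $P$. Axiom St and rule CE prove it equivalent to $\pi\Theta$. If $\Theta$ is valid, its substitution instance $\Theta^q$ is valid and finitary, and US proves $\lambda^q_\pi(\Theta^q)$. ∎

### Proof of Lemma 4

By axiom $\langle\cdot\rangle$, Lemma 3 and CE, assume that $\Phi$ has no boxes or universal quantifiers. Let $\mathrm{cl}$ be its closure from (F2). For each $\psi\in\mathrm{cl}$ take a fresh predicational $\widehat\psi$, its *label*, and put $\pi\widehat\psi=\psi$.

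Call assignments, tests and differential equations *elementary*. For an elementary program $\beta$ in $\Phi$, let $\widehat\beta$ result from replacing its test formula or evolution domain by the corresponding label. Then $\pi\widehat\beta=\beta$. Let $\mathcal B$ be a finite set that contains every Boolean combination of labels up to propositional equivalence.

**Step 1: Finitely many flat formulas suffice.** Call $I$ *labelled* if, for all symbols $P,C,a$ of $\Phi$ and all $R\subseteq\mathcal S$, each of $I(P)$, $I(C)(R)$ and the preimage $I(a)^{-1}R$ is denoted by a member of $\mathcal B$.

For each formula $\psi$ and program $\alpha$ occurring in $\mathrm{cl}$, there are finite sets $\mathcal F_\psi,\mathcal H_\alpha$ of flat formulas and $\mathcal G_\alpha$ of flat programs, built from labels and rigid symbols of $\Phi$, such that in every labelled interpretation:

- $[\![\psi]\!]=[\![\Theta]\!]$ for some $\Theta\in\mathcal F_\psi$;
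- $[\![\alpha]\!]=[\![\gamma]\!]\cup\rho$ for some $\gamma\in\mathcal G_\alpha$ and some relation $\rho$, each of whose preimages $\rho^{-1}R$ is denoted by some $H\in\mathcal H_\alpha$.

These sets are constructed by simultaneous induction, collecting all possible choices at each step. The table gives the program cases, with composition written in order of execution.

| $\alpha$ | $\gamma$ | $\rho$ | $H$ |
|---|---|---|---|
| $a$ | $?\mathit{false}$ | $I(a)$ | a member of $\mathcal B$ |
| elementary | $\alpha$, with its formula $\psi$ (if any) replaced by a member of $\mathcal F_\psi$ | $\emptyset$ | $\mathit{false}$ |
| $\alpha_1\cup\alpha_2$ | $\gamma_1\cup\gamma_2$ | $\rho_1\cup\rho_2$ | $H_1\vee H_2$ |
| $\alpha_1;\alpha_2$ | $\gamma_1;\gamma_2$ | $(\rho_1\circ[\![\alpha_2]\!])\cup([\![\gamma_1]\!]\circ\rho_2)$ | $H_1\vee\langle\gamma_1\rangle H_2$ |
| $\alpha_1^*$ | $\gamma_1^*$ | $[\![\gamma_1^*]\!]\circ\rho_1\circ[\![\alpha_1^*]\!]$ | $\langle\gamma_1^*\rangle H_1$ |

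The last row splits a run at its first $\rho_1$-step. For finitary atomic $\psi$, take $\mathcal F_\psi=\{\psi\}$. For $P$ and $C(\chi)$, take $\mathcal B$. The operators $\neg,\wedge,\exists$ are applied memberwise. For $\langle\alpha\rangle\chi$, take all $\langle\gamma\rangle\Theta\vee H$ with $\gamma\in\mathcal G_\alpha$, $\Theta\in\mathcal F_\chi$ and $H\in\mathcal H_\alpha$.

Now let $\mathcal F$ consist of:

- all labels and all members of $\mathcal F_\psi$ for $\psi\in\mathrm{cl}$;
- $\exists x\,\widehat\chi$ for each $\exists x\,\chi\in\mathrm{cl}$;
- $\langle\widehat\beta\rangle\Theta$ for each $\langle\beta\rangle\xi\in\mathrm{cl}$ with $\beta$ elementary and each $\Theta\in\mathcal F_\xi\cup\{\widehat\xi\}$.

This finite set depends only on $\Phi$. Put $k(\Phi)=2^{|\mathcal F|}$.

**Step 2: Rigid symbols and labels.** A *cell* is a conjunction that contains, for each member of $\mathcal F$, either that formula or its negation. Let $s_1,\dots,s_m$ be the cells for which $\pi s_i$ is $T$-consistent, and let $\Xi=s_1\vee\dots\vee s_m$. Then $\pi\Xi\in T$ and $1\le m\le k(\Phi)$.

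Let $\bar x$ cover $\mathcal F$. Since $\forall\bar x\,\pi\Xi\in T$, each $\pi(s_i\wedge\forall\bar x\,\Xi)$ is $T$-consistent. Coherence gives interpretations $I_i$ that agree on the rigid symbols of $\Phi$, and states $\nu_i\in I_i[\![s_i\wedge\forall\bar x\,\Xi]\!]$. Let $I$ interpret these rigid symbols in the same way.

Choose a variable $z\notin\bar x$ and a surjection $e:\mathbb R\to\{1,\dots,m\}$. For a state $\nu$ with $e(\nu(z))=i$, let $\tilde\nu$ agree with $\nu$ on $\bar x$ and with $\nu_i$ elsewhere. Put

$$\nu\in I(\widehat\psi)\quad\text{iff}\quad\tilde\nu\in I_i(\widehat\psi).$$

The terms, quantifiers and programs in $\mathcal F$ involve only $\bar x$. By structural induction, each member of $\mathcal F$ is therefore true at $\nu$ in $I$ iff it is true at $\tilde\nu$ in $I_i$. So the cells realized in $I$ are exactly $s_1,\dots,s_m$. For every Boolean combination $\Theta$ of members of $\mathcal F$, this gives

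$$I\models\Theta\quad\text{iff}\quad\pi\Theta\in T,\tag{1}$$

because both sides hold exactly when each $s_i$ propositionally implies $\Theta$.

**Step 3: Abstract symbols.** The abstract symbols of $\Phi$ do not occur in $\mathcal F$, so interpreting them preserves (1). Put $I(P)=I(\widehat P)$. For $C(\chi)\in\mathrm{cl}$, let $I(C)$ map $I(\widehat\chi)$ to $I(\widehat{C(\chi)})$, and let it map all other sets to $\emptyset$.

This is well-defined. Suppose $C(\chi),C(\xi)\in\mathrm{cl}$ and $I(\widehat\chi)=I(\widehat\xi)$. By (1), $T$ contains $\chi\leftrightarrow\xi$, and hence $C(\chi)\leftrightarrow C(\xi)$. By (1) again, the two prescribed values agree.

Finally, let $(\nu,\omega)\in I(a)$ iff

$$\omega\in I(\widehat\xi)\ \text{ implies }\ \nu\in I(\widehat{\langle a\rangle\xi})\qquad\text{for all }\langle a\rangle\xi\in\mathrm{cl}.$$

This condition depends only on the labels true at $\nu$ and $\omega$, so $I$ is labelled. For each $\psi\in\mathrm{cl}$, Step 1 provides $\Theta_\psi\in\mathcal F_\psi$ with $I\models\psi\leftrightarrow\Theta_\psi$.

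**Step 4: Labels are correct.** It remains to show $I\models\psi\leftrightarrow\widehat\psi$ for $\psi\in\mathrm{cl}$, since (1) then gives $I\models\psi$ iff $\psi\in T$. The proof is by induction on the length of $\psi$. The cases $P$ and $C(\chi)$ follow from Step 3. Finitary atoms and $\neg,\wedge,\exists$ follow from (1). For example, $\pi$ turns $\exists x\,\widehat\chi\leftrightarrow\widehat{\exists x\,\chi}$ into a tautology.

Let $\psi=\langle\alpha\rangle\chi$. An inner induction on the subprograms $\beta$ of $\alpha$ shows, for all $\langle\beta\rangle\xi\in\mathrm{cl}$,

$$\text{(A)}\quad I\models\langle\beta\rangle\widehat\xi\to\widehat{\langle\beta\rangle\xi},\qquad\qquad\text{(B)}\quad\big(\langle\beta\rangle\pi\Theta_\xi\to\pi\Theta_{\langle\beta\rangle\xi}\big)\in T.$$

*Elementary $\beta$.* By the outer induction hypothesis, $\beta$ and $\widehat\beta$ denote the same relation. Claim (A) follows from (1), since $\pi$ turns $\langle\widehat\beta\rangle\widehat\xi\to\widehat{\langle\beta\rangle\xi}$ into a tautology. Claim (B) follows from (1), since $I\models\langle\widehat\beta\rangle\Theta_\xi\to\Theta_{\langle\beta\rangle\xi}$.

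*Program constant $a$.* Claim (A) holds by the definition of $I(a)$. Since $\pi\Xi\in T$, it suffices to prove (B) under each assumption $\pi s_i$. This is trivial if $s_i$ contains $\Theta_{\langle a\rangle\xi}$. Otherwise, let $\nu$ realize $s_i$, and let $N$ be the set of formulas $\zeta$ for which $s_i$ contains $\neg\widehat{\langle a\rangle\zeta}$. No state satisfying $\Theta_\xi$ is an $a$-successor of $\nu$, so the definition of $I(a)$ gives

$$I\models\Theta_\xi\to\bigvee_{\zeta\in N}\widehat\zeta.$$

By (1) and (F1), $T$ contains $\langle a\rangle\pi\Theta_\xi\to\bigvee_{\zeta\in N}\langle a\rangle\zeta$. The assumption $\pi s_i$ negates every disjunct, so it refutes the antecedent of (B).

*Composite $\beta$.* Consider the laws

$$\begin{aligned}
M_{\langle\beta_1\cup\beta_2\rangle\xi}&\leftrightarrow M_{\langle\beta_1\rangle\xi}\vee M_{\langle\beta_2\rangle\xi},\\
M_{\langle\beta_1;\beta_2\rangle\xi}&\leftrightarrow M_{\langle\beta_1\rangle\langle\beta_2\rangle\xi},\\
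M_{\langle\beta_1^*\rangle\xi}&\leftrightarrow M_\xi\vee M_{\langle\beta_1\rangle\langle\beta_1^*\rangle\xi}.
\end{aligned}$$

By (1), they are valid in $I$ for $M_\zeta=\widehat\zeta$, and belong to $T$ for $M_\zeta=\pi\Theta_\zeta$. Both claims have the form $\langle\beta\rangle M_\xi\to M_{\langle\beta\rangle\xi}$. For choice and composition they follow from the inner hypothesis and monotonicity. For repetition, put $\zeta=\langle\beta_1^*\rangle\xi$. The inner hypothesis and the third law give $\langle\beta_1\rangle M_\zeta\to M_\zeta$ and $M_\xi\to M_\zeta$. Loop induction then gives $\langle\beta_1^*\rangle M_\xi\to M_\zeta$.

Now take $\beta=\alpha$ and $\xi=\chi$. Since $I\models\chi\leftrightarrow\widehat\chi$, claim (A) gives $I\models\psi\to\widehat\psi$. By (1), $T$ contains $\chi\leftrightarrow\pi\Theta_\chi$, so (B) puts $\psi\to\pi\Theta_\psi$ in $T$. By (1) again, $I\models\widehat\psi\to\Theta_\psi$, and hence $I\models\widehat\psi\to\psi$. ∎

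### Proof of Lemma 5

The formulas derivable from $\Gamma$, together with $\neg\psi$, are propositionally consistent. Extend them to a maximal propositionally consistent set $\Delta$, and define

$$T=\{\phi:\ (K(\phi)\leftrightarrow K(\mathit{true}))\in\Delta\text{ for every context }K\}.$$

By CE, $T$ contains everything derivable from $\Gamma$. The context $\_$ shows $T\subseteq\Delta$, so $T$ omits $\psi$ and $\mathit{false}$. Write $\phi\approx\chi$ if $(K(\phi)\leftrightarrow K(\chi))\in\Delta$ for every $K$. This equivalence relation includes provable equivalence and is preserved by contexts, and $T$ is the class of $\mathit{true}$.

If $\phi$ and $\phi\to\chi$ are in $T$, then $\chi\approx(\mathit{true}\to\chi)\approx(\phi\to\chi)\approx\mathit{true}$. If $\phi\leftrightarrow\chi$ is in $T$, then

$$\chi\approx\big((\phi\leftrightarrow\chi)\leftrightarrow\phi\big)\approx(\mathit{true}\leftrightarrow\phi)\approx\phi,$$

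so $(K(\phi)\leftrightarrow K(\chi))\approx\mathit{true}$. Hence $T$ is closed under MP and CE, and is a theory.

For coherence, let $\pi\Theta_1,\dots,\pi\Theta_k$ be $T$-consistent, with all $\Theta_i$ flat and covered by $\bar x$. By Lemma 3, $\forall\bar x\,\neg\pi\Theta_i\to\neg\pi\Theta_i$ is a basic theorem. So $\forall\bar x\,\neg\pi\Theta_i\notin T$, and there are contexts $K_i$ for which

$$E_i\ :=\ \big(K_i(\forall\bar x\,\neg\pi\Theta_i)\leftrightarrow K_i(\mathit{true})\big)\ \notin\ \Delta.$$

Choose disjoint families $q^1,\dots,q^k$ of predicate symbols that occur in no $E_i$ or $\Theta_i$ and in no $\pi\Theta_i$. The formulas $B_i:=\forall\bar x\,\neg\Theta_i^{q^i}$ are closed and finitary.

Suppose $B_1\vee\dots\vee B_k$ is valid. Then it is provable, and by induction on $j$ so is

$$E_1\vee\dots\vee E_j\vee B_{j+1}\vee\dots\vee B_k.$$

For the step to $j$, write the preceding disjunction as $\phi\to B_j$, where $\phi$ negates the other disjuncts. No symbol of $q^j$ occurs in $\phi$. Rule USC, with substitution $\lambda^{q^j}_\pi$ and context $K_j$, followed by Lemma 3 and CE, proves $\phi\to E_j$. For $j=k$ this puts some $E_i$ in $\Delta$, a contradiction.

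So some interpretation $I$ falsifies all $B_i$. Let $I_i$ be $I$ with each $P$ of $\Theta_i$ reinterpreted as $I[\![q^i_P(\bar x)]\!]$. These interpretations agree on all rigid symbols, and $I_i[\![\Theta_i]\!]\ne\emptyset$. ∎

### Proof of Lemma 7

**The case $k=1$.** The argument combines Tarski's truth definition with Cantor's diagonal argument. Fix a well-order $\prec$ of $\mathbb R$ and let $X$ be unary. Code the theory of the base structure given by $X\subseteq\mathbb R$ as the real $\tau(X)=\sum 3^{-n}$, summed over the Gödel numbers $n$ of its true sentences. Let

$$X^0=\{\tau(X):X\subseteq\mathbb R,\ \tau(X)\notin X\}.$$

Assuming $\tau(X^0)\notin X^0$ contradicts this definition, so $\tau(X^0)\in X^0$. Hence some $X^1$ satisfies $\tau(X^1)=\tau(X^0)\notin X^1$. The base structures $\mathfrak A^0,\mathfrak A^1$ given by $X^0,X^1$ satisfy (O2).

By (F3), a sentence $\mathrm{Sat}$ can state that $q$ consists of codes of pairs of a base formula and a finite assignment, and obeys Tarski's recursive truth clauses. In each base structure, exactly one $q$ satisfies $\mathrm{Sat}$, by induction on formulas. The code of the theory of that structure is first-order definable from this $q$.

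Let $A_1$ state $\mathrm{Sat}$ and that this code lies in $X$. Let $A_0$ state $\mathrm{Sat}$ and that it does not. Uniqueness of $q$ gives (O1). Expanding $\mathfrak A^0$ and $\mathfrak A^1$ by their satisfaction relations gives (O3).

**The case $k\ge2$.** The construction uses forcing over a fixed structure [19]. It is a many-colour form of the argument that the club filter lacks the Baire property [20]. Let $\kappa=2^{\aleph_0}$ be regular, and let $X$ be binary. By (F3), a sentence $A_i$ can state:

- $\prec$ well-orders $\mathbb R$, and every countable set has a strict upper bound;
- $X$ is the graph of a colouring $\mathbb R\to\{0,\dots,k\}$;
- $q$ is closed and unbounded in $\prec$, and has no element of colour $i$.

If one base structure had witnesses for all $A_i$, an increasing sequence could visit each witness infinitely often. Its supremum would lie in all of them and so have no colour. This proves (O1).

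Fix $\prec$ of order type $\kappa$ and identify $\mathbb R$ with $\kappa$. An *$i$-condition* is a pair $(c,y)$ in which $c:\delta\to\{0,\dots,k\}$ for some $\delta<\kappa$, and $y\subseteq\delta$ avoids colour $i$ and contains the supremum of each of its nonempty subsets. It is *extended* by $(c_1,y_1)$ if $c\subseteq c_1$ and $y_1\cap\delta=y$.

Consider tuples $(c,(y_i)_{i\in E})$ in which each $(c,y_i)$ is an $i$-condition, and suppose some colour $j$ is not in $E$. Every increasing sequence of fewer than $\kappa$ such tuples has a common extension. Indeed, the union has a domain $\delta<\kappa$ by regularity. Give the point $\delta$ colour $j$, and add it to every $y_i$.

Define forcing by $i$-conditions for sentences built with $\neg,\vee,\exists$ and names for all reals:

- $(c,y)$ forces $X(r,s)$ iff $r\in\operatorname{dom}c$ and $c(r)=s$, and forces $q(r)$ iff $r\in y$, where $r,s$ are the values of the argument terms. Other atoms are forced iff they are true.
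- A disjunction is forced iff a disjunct is, and an existential sentence iff an instance is.
- $\neg\phi$ is forced iff no extension forces $\phi$.

Forcing persists under extension. For each $\phi$, every condition has an extension that *decides* it, that is, forces $\phi$ or $\neg\phi$. If a chain decides all sentences and its domains exhaust $\kappa$, then its union satisfies exactly the sentences forced along the chain. This follows by induction on sentences.

Start with $c$ and all $y_i$ empty. For $i=0,\dots,k$ in turn, extend $(c,y_i)$ to decide the countably many sentences without names, using a common extension for $E=\{i\}$. Leave the other $y_l$ unchanged, so that each $(c,y_l)$ is also extended. Call the result the *initial tuple*.

For each $j$, drop $y_j$ from the initial tuple and continue for $\kappa$ steps with $E=\{0,\dots,k\}\setminus\{j\}$. At successor steps, work through the following $\kappa$ many tasks: for each $i\in E$, decide each sentence with names by $(c,y_i)$, and for each ordinal below $\kappa$ add a larger point of colour $j$ to $y_i$. At limit steps, take common extensions.

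The resulting colouring defines $\mathfrak A^j$, and the resulting $y_i$ defines $\mathfrak A^j_i$. Each $y_i$ is closed and unbounded and avoids colour $i$, so $A_i$ holds. The theory of $\mathfrak A^j_i$ is already decided by the initial tuple, which proves (O3). Since $k\ge2$, any two indices $j$ both differ from some $i$, and (O2) follows. ∎

### Proof of Lemma 8

There are $k+2$ *layers*: the root $*$ and the leaves $0,\dots,k$. Put $\mathfrak B_*=\mathfrak A^0$, and $\mathfrak B_i=\mathfrak A^j_i$ for some $j\ne i$. Definability always means definability without parameters.

Let $D$ be the field of reals definable in $\mathfrak B_*$. A definition of such a real defines the same real in every $\mathfrak A^j$, because the theory determines its rational cut. Every nonempty relation definable in $\mathfrak B_*$ contains a tuple from $D$, namely its lexicographically least tuple with respect to $\prec$.

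**Step 1: Layered interpretations.** A *point* $(\nu,w)$ consists of a state and a layer. A *layered interpretation* $J$ interprets each function symbol once, each predicate symbol separately on each layer, and the abstract symbols with points in place of states. Quantifiers and elementary programs act on the state and keep the layer. Let $T_J$ be the set of formulas true at all points.

The adjoint $\sigma^*_\nu J$ is defined as before, except that on layer $w$ it evaluates the replacement of a predicate symbol at $(\nu,w)$. Facts (S1), for points of the same layer, and (S2) remain true. So does Lemma 1:

$$(\nu,w)\in J[\![\sigma(\phi)]\!]\quad\text{iff}\quad(\nu,w)\in\sigma^*_\nu J[\![\phi]\!].\tag{2}$$

The structural inductions of [1, §2.4, §3.1] apply with $w$ as an additional parameter. Values of terms do not depend on $w$, so the case $p(\bar\theta)$ again reduces to the definition of the adjoint. The binder cases need $\sigma^*_\nu J$ and $\sigma^*_\omega J$ to agree on the symbols in the scope whenever $\nu=\omega$ outside the binding set. This follows from the absence of a clash and from (S1), layer by layer.

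**Step 2: Tame interpretations.** A set of points is *tame* if, for some finite $\bar x$, membership on each layer $w$ is a condition on $\nu(\bar x)$ definable in $\mathfrak B_w$.

A relation on points is *local* if it keeps the layer and all variables outside some finite $\bar x$, and on each layer $w$ is given by a $\mathfrak B_w$-definable relation between the old and new values of $\bar x$. A relation is *tame* if it is the union of a local relation and finitely many rectangles $Y\times Z$, where $Y$ is a tame set of root points and $Z$ a tame set of leaf points.

Call $J$ *tame* if:

- function symbols denote polynomials with coefficients in $D$;
- each predicate symbol is defined on all layers by one formula of the base language;
- predicationals denote tame sets, and program constants denote tame relations;
- each $J(C)$ maps tame sets to tame sets, and for every set $R$, the part of $J(C)(R)$ in a leaf depends only on the part of $R$ in that leaf.

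In a tame $J$, all formulas and programs have tame denotations. Indeed, by (F3), elementary programs with tame conditions are local, and local relations are closed under union, composition and repetition. A run can use at most one rectangle, since it never leaves a leaf. Composing $Y\times Z$ with local relations replaces $Y$ by a preimage and $Z$ by an image, both of which are tame. In particular, for local $\ell$,

$$\Big(\ell\cup\bigcup_m Y_m\times Z_m\Big)^*=\ell^*\cup\bigcup_m\big((\ell^*)^{-1}Y_m\big)\times\ell^*(Z_m).$$

Finally, every preimage under $Y\times Z$ is $Y$ or $\emptyset$, so modalities preserve tameness. The other formula cases are immediate.

Let $\mathcal T=\{T_J:J\text{ tame}\}$. A tame $J$ restricts to an ordinary interpretation on each leaf, and evaluation commutes with this restriction. So *valid formulas are true at all leaf points*.

**Step 3: Axioms, axiomatic rules and USR.** Flat formulas are evaluated within one layer, so all valid flat formulas belong to $T_J$. Axioms $\langle\cdot\rangle$, $[\cup]$, $[;]$, $[^*]$, K and I hold in any relational semantics. Axiom V holds because, by (O2), the sentence defining $p$ has the same truth value on all layers. Each axiomatic rule of the basic calculus preserves truth at all points. A renaming of variables transports tame interpretations to tame interpretations, which proves the claims about renamings.

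Let $J$ be tame and let $\nu$ take values in $D$. Then $\sigma^*_\nu J$ meets all tameness conditions, except possibly for open predicate symbols:

- Function symbols again denote polynomials over $D$.
- A closed replacement for a predicate symbol is finitary by (S3), so (F3) gives one definition for all layers.
- The conditions on abstract symbols follow from Step 2. For $C$, interpret the placeholder $\_$ by the argument $R$. Evaluation commutes with restriction to a leaf even if $R$ is not tame.

If $\sigma$ has no open symbols, its adjoint $J^*$ is therefore tame and independent of $\nu$. By (2), $\sigma(\phi)\in T_J$ iff $\phi\in T_{J^*}$. This proves claim 3.

**Step 4: Rule US.** Let $\phi$ be valid and belong to all members of $\mathcal T$. Suppose $\sigma(\phi)\notin T_J$ for a tame $J$. Since $\sigma(\phi)$ is valid, it fails at a root point $(\nu,*)$. Its denotation is tame, so $\nu$ can be chosen with values in $D$. By (2), $\phi$ fails at $(\nu,*)$ in $J^*=\sigma^*_\nu J$. It suffices to reinterpret the open predicate symbols so that $J^*$ becomes tame and $\phi$ still fails.

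Let $p$ be an open predicate symbol of $\phi$. Call its $m$-th argument position *exposed* if $\cdot_m$ occurs, in the replacement $\sigma p$, in a scope with binding set $\mathcal V$. For each occurrence $p(\bar\theta)$ in $\phi$ and each exposed $m$, the term $\sigma(\theta_m)$ is closed, since there is no clash. Let $F\subseteq D$ be the finite set of values of these closed terms in $J$.

Whenever $\sigma(\theta)$ is closed, $\theta$ has in $J^*$, at every state, the value that $\sigma(\theta)$ has in $J$. This follows by induction on $\theta$: in the case $f(\bar\theta)$, the replacement of $f$ is closed, and so is every substituted argument that it uses. Thus exposed arguments in $\phi$ always have values in $F$.

Let $R_p$ consist of the tuples in the root interpretation of $p$ in $J^*$ whose exposed entries lie in $F$. *This relation is definable in $\mathfrak B_*$.* To see this, fix one of the finitely many choices of values in $F$ for the exposed placeholders, which keeps $J$ tame. The program constants, predicationals and subformulas $C(\chi)$ of $\sigma p$ now have tame denotations that do not depend on the remaining placeholders.

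Choose non-differential variables $\bar y$ outside a cover of $\sigma p$ and outside the finitely many variables used to specify these denotations. By structural induction, the truth of $\sigma p$ does not depend on $\bar y$, whatever the values of the remaining placeholders. Inserting $\bar y$ for these placeholders causes no clash, and the resulting formula has a tame denotation. By (2), the required tuples are the values of $\bar y$ that make this formula true at the root when the other variables are fixed by $\nu$. This set is definable, because $\nu$ takes values in $D$.

Obtain $J'$ from $J^*$ by interpreting each such $p$, on all layers, by a formula that defines $R_p$ in $\mathfrak B_*$. Make the open predicate symbols that do not occur in $\phi$ empty. Then $J'$ is tame.

Subexpressions of $\phi$ without open predicate symbols have the same denotation in $J'$ and $J^*$. By induction, *all* subexpressions of $\phi$ have the same truth values at root points, or the same transitions from root points. For atoms, this holds because exposed arguments lie in $F$. The inductive cases are immediate unless evaluation at the root consults a leaf. That can happen only in the argument of a unary quantifier symbol, or after a program $\alpha$ with a transition from the root to a leaf.

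In the latter case, $\alpha$ contains, outside its tests and domains, a program constant $b$ for which $J^*(b)=J[\![\sigma b]\!]$ has such a transition. Then $\sigma b$ also contains a program constant outside its tests and domains, so $\mathrm{BV}(\sigma(\alpha))=\mathcal V$ by (S3). In both cases the binding set is $\mathcal V$. The argument, postcondition, subsequent program or loop body in question therefore has no open symbols, and its denotation is unchanged.

So $\phi$ fails in the tame interpretation $J'$, a contradiction. This proves claim 2. Together with Step 3, it shows by induction on proofs that every $T_J$ contains the basic theorems. Hence every $T_J$ is a theory.

**Step 5: Coherence.** Let $\Theta_1,\dots,\Theta_k$ be flat, and let $\pi\Theta_m$ be true in a tame $J$ at a point of layer $w_m$. There are $k+1$ leaves, so some leaf $j$ is not among $w_1,\dots,w_k$.

Define ordinary interpretations $I_m$ as follows. Function symbols denote the same polynomials as in $J$. Predicate symbols have their definitions from $J$, read in $\mathfrak A^j$. A predicational $P$ has the definition of $J[\![\pi P]\!]$ on layer $w_m$, read in $\mathfrak A^j_{w_m}$, or in $\mathfrak A^j$ if $w_m$ is the root.

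The $I_m$ agree on all rigid symbols. By (F3), one first-order sentence expresses that $\Theta_m$ is true at some state under these definitions. This sentence holds in $\mathfrak B_{w_m}$. By (O2) and (O3), it also holds in the structure used for $I_m$. Thus $I_m[\![\Theta_m]\!]\ne\emptyset$, and $T_J$ is $k$-coherent.

**Step 6: The formula $\Omega$.** Regard each $A_i$ as a finitary dL formula by writing $\theta\in\mathbb N$ as $\langle n:=0;(n:=n+1)^*\rangle\,n=\theta$ with a fresh variable $n$. Let $x,y_1,\dots,y_m$ cover all $A_i$, and put

$$\lambda=\{q(\cdot)\mapsto[x:=\cdot][y_1:=0]\cdots[y_m:=0]\langle a\rangle\mathit{true}\},\qquad\Omega\ :=\ \neg\bigwedge_{i=0}^k\langle a\rangle\lambda(A_i).$$

There is no clash, since the replacement has no free variable in the cover and its placeholder lies under no binder.

Suppose $\Omega$ failed in an ordinary interpretation $I$. Then each $\lambda(A_i)$ would be true at some state. By Lemma 1, the base structure given by $I(\prec)$ and $I(X)$ would have, for each $i$, an expansion satisfying $A_i$. This contradicts (O1), so $\Omega$ is valid.

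Now take a tame $J$ that interprets $\prec$ and $X$ on each layer $w$ as in $\mathfrak B_w$. Let $J(a)$ relate every root point to every leaf point, and relate the leaf point $(\nu,i)$ to itself exactly when $\nu(x)$ satisfies $q$ in $\mathfrak B_i$. It has no other transitions, so it is tame. On leaf $i$, the adjoint of $\lambda$ interprets $q$ as $\mathfrak B_i$ does. By (2) and (O3), $\lambda(A_i)$ is true there. Hence $\Omega$ fails at the root, which proves claim 1. ∎
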